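# Facet Complexity of Data-Driven Robust Counterparts under Random Bounded Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Data-driven robust counterparts certify a dynamical system for all parameters that are consistent with noisy measurements. They need one multiplier per nonredundant data constraint, and $N$ scalar measurements produce $2N$ constraints. We prove that the exact consistency set of $L$ parameters has at most $16L^{3/2}$ facets in expectation when the noise is independent and uniform on a known interval. This holds for every dictionary, every $N$, and all sample locations chosen independently of the noise. The exponent $3/2$ is optimal. If the noise lies within distance $s$ of each endpoint with probability comparable to $s^\beta$, the optimal exponent is $1+\beta/2$.

We also treat closed-loop data with bounded regressors, a bounded prior, and a noise density bounded above and below on a known centrally symmetric convex body. With high probability only $L^{3/2}$ samples, up to logarithmic factors, change the consistency set. No persistent excitation is needed. Finally, for Lipschitz systems with $\beta=1$ and $N_s$ independent samples covering the true trajectories, the expected conservatism of data-driven peak estimation is $O(L^{3/2}/N_s)$. In the worst case, no bound valid for all consistent parameters does better.

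## 1 Introduction

This paper studies the cost of certifying a dynamical system
$$\dot x=f(t,x,w)=f_0(t,x)+F(t,x)w,\qquad x\in\mathbb R^n,\ w\in\mathbb R^L,\tag{1}$$
whose true parameter $w^\star$ is known only through data. The columns of $F$ form a dictionary. Each of $N_s$ samples measures the derivative at a location $(t_k,x_k)$, with error at most $\epsilon$ per coordinate. Subtracting $f_0$ and listing the rows gives $N=nN_s$ scalar measurements and a consistency set,
$$y_i=a_i^Tw^\star+\eta_i,\qquad W=\{w:\ |y_i-a_i^Tw|\le\epsilon\quad\forall i=1..N\}.\tag{2}$$

Miller and Sznaier [1] bound peaks, distances and reachable sets of (1) by eliminating $w$ from a Lie derivative constraint. Their robust counterpart has one polynomial multiplier for each inequality describing $W$. Its tractability rests on an empirical observation: most data constraints are redundant. In their Twist experiments, 30 of 600 constraints remain when $L=9$, and 70 remain when $L=18$. No bound on these counts is given. They also allow $w$ to vary in time, at an unquantified cost in conservatism.

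Growth of the constraint list is a long-standing concern in set-membership estimation. Exact recursive descriptions are available [2], but it is common to replace $W$ by an ellipsoid [3], a parallelotope [4], a polytope with fixed normals [5], or a set built from selected samples [6]. The statistical theory bounds the size of $W$ under excitation assumptions [7, 8, 9, 10], as does the theory of consistent reconstruction [11]. Remark 3.8 of [8] identifies the linear growth in the number of constraints as a computational obstacle.

The closest results come from stochastic geometry. For isotropic Poisson hyperplane processes with distance exponent $\beta$ [12], Kabluchko [13] showed that the expected number of facets of the zero cell is asymptotic to a constant times $L^{1+\beta/2}$. The constant is $\sqrt{2\pi/3}$ when $\beta=1$. That computation uses exact formulas which depend on rotation invariance. The regressors in (2) are finite in number and may be arbitrarily ill-conditioned. We show that the isotropic order of growth is nevertheless the worst possible one. To our knowledge, no such design-independent bound was previously available.

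The contributions of this paper are:

- A bound of order $L^{1+\beta/2}$ on the expected number of facets of $W$, for arbitrary fixed regressors and independent noise with boundary exponent $\beta$, and a matching lower bound.
- An extension to an unknown noise amplitude $\epsilon$.
- A bound of order $L^{3/2}$, up to logarithms, on the total number of updates under bounded closed-loop data and noise comparable to uniform on a symmetric convex body.
- Matching worst-case rates for the conservatism of peak estimation under independent sampling when $\beta=1$.

The paper is arranged as follows. Section 2 introduces notation, robust counterparts and the noise model. Section 3 counts active constraints. Section 4 treats closed-loop data. Section 5 bounds conservatism. Section 6 gives examples, and Section 7 concludes. The longer proofs are in the appendices.

## 2 Preliminaries

### 2.1 Acronyms/Initialisms

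**LP**: Linear Program. **SDP**: Semidefinite Program. **SOS**: Sum of Squares.

### 2.2 Notation

The Euclidean norm is $\|\cdot\|$ and its unit ball is $\mathbb B$. For $M\succ0$, let $\|a\|_M=(a^TMa)^{1/2}$. The support function of a set $S$ is $h_S(a)=\sup_{u\in S}a^Tu$, and its polar is $S^\circ=\{a:h_S(a)\le1\}$. The norm with unit ball $\mathcal E$ is $\|\cdot\|_{\mathcal E}$. The symbol $C$ denotes an absolute positive constant, and $C_\beta$ denotes one that depends only on $\beta$. Both may change between occurrences.

### 2.3 Robust Counterparts

Let $\mathcal Q_d$ be the cone of weighted SOS polynomials of degree $2d$ on $[0,T]\times X$. For nonempty $W=\{w:Aw\le b\}$, the inequality $\partial_tv+f\cdot\nabla_xv\le0$ is certified in [1] by
$$-\partial_tv-f_0\cdot\nabla_xv-b^T\zeta\in\mathcal Q_d,\qquad A^T\zeta=F^T\nabla_xv,\qquad \zeta_j\in\mathcal Q_d\quad\forall j.\tag{3}$$
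At fixed degree, the Gram matrix sizes do not depend on the data. Their number grows linearly with the number of rows of $A$.

An inequality is **active** if it holds with equality somewhere on $W$. The number of facets is at most the number of active inequalities.

**Lemma 2.1.** Deleting all inactive inequalities changes neither $W$ nor the set of $v$ that are feasible in (3).

*Proof.* Suppose $w\notin W$ satisfies all active inequalities. Move from a point of $W$ towards $w$. At the last point in $W$, some inequality violated by $w$ is tight and hence active, a contradiction.

By Farkas' lemma, a deleted row satisfies $A_j=\sum_i\lambda_iA_i$ and $b_j\ge\sum_i\lambda_ib_i$, with $\lambda\ge0$ supported on the active rows. Add $\lambda_i\zeta_j$ to $\zeta_i$ and remove $\zeta_j$. The equality in (3) is preserved, and the first expression gains a nonnegative multiple of $\zeta_j$. Conversely, deleted multipliers can be set to zero. ∎

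### 2.4 Data-Driven Setting

Define the slacks $s_i^\pm=\frac12\pm\frac{\eta_i}{2\epsilon}\in[0,1]$. In the coordinates $u=(w-w^\star)/(2\epsilon)$, the consistency set with noise bound $(1+2\Delta)\epsilon$ is
$$Z_\Delta=\{u:\ \pm a_i^Tu\le s_i^\pm+\Delta\quad\forall i=1..N\},\qquad\Delta\ge0.\tag{4}$$
Let $m(\Delta)$ be its number of active inequalities. The set $W$ corresponds to $\Delta=0$. The following assumptions are used in Section 3:

- **A1** The regressors $a_i$ are fixed, and the $\eta_i\in[-\epsilon,\epsilon]$ are independent.
- **A2** There are $\beta>0$ and $0<c_-\le1\le c_+$ such that $c_-s^\beta\le\mathbb P(s_i^\pm\le s)\le c_+s^\beta$ for all $i$ and all $s\in[0,1]$.

Write $\kappa=c_+/c_-$. Uniform noise has $\beta=\kappa=1$. Random regressors that are independent of the noise are covered by conditioning. The lower bound in A2 is a quantitative form of the tightness condition of [7, 8]. The noise need not be symmetric or identically distributed.

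### 2.5 Convex Geometry

Two classical inequalities are used for the lower bounds. Šidák's inequality [14] states that a centered Gaussian measure of an intersection of origin-symmetric slabs is at least the product of their measures. The Blaschke–Santaló inequality [15] states that $\operatorname{vol}(S)\operatorname{vol}(S^\circ)\le\operatorname{vol}(\mathbb B)^2$ for every origin-symmetric convex body $S$.

## 3 Number of Active Constraints

### 3.1 Upper Bound

**Theorem 3.1.** Under A1–A2, for all $N$, all regressors and all $\Delta\ge0$,
$$\mathbb E\max_{0\le\Delta'\le\Delta}m(\Delta')\le C_\beta\,\kappa\,(L+c_-N\Delta^\beta)^{1+\beta/2}.\tag{5}$$
In particular, $\mathbb E\,m(0)\le C_\beta\kappa L^{1+\beta/2}$. If $\beta=1$, then
$$\mathbb E\,m(0)\le16\,\kappa\,L^{3/2}.\tag{6}$$

The proof needs three lemmas. The two slacks of a measurement are fully dependent, since they sum to one. The first lemma shows that a support function in one direction cannot detect this dependence.

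**Lemma 3.2 (Decoupling).** Let $(s_i^+,s_i^-)$ be independent pairs of nonnegative random variables. For fixed $a$, the law of $h=\sup\{a^Tu:\pm a_i^Tu\le s_i^\pm\ \forall i\}$ depends only on the marginal laws of the individual slacks.

*Proof.* Fix $r$, an index $i$, and all other pairs. The points that satisfy the other measurements and have $a^Tu>r$ form a convex set. Its image under $u\mapsto a_i^Tu$ is an interval $\mathcal I$, and $h>r$ exactly when $\mathcal I$ meets $[-s_i^-,s_i^+]$.

If $\mathcal I$ is empty or contains zero, this event depends on neither slack. Otherwise $\mathcal I$ lies on one side of zero, and the event depends on only one slack. Replacing pair $i$ by any pair with the same marginals therefore preserves $\mathbb P(h>r)$. Replace the pairs one at a time. ∎

The second lemma removes the conditioning of the data. It is a variant of Lewis' change of density [16].

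**Lemma 3.3 (Rescaling).** Suppose the $a_i$ are nonzero and span $\mathbb R^L$. There is an $M\succ0$ such that the quantities
$$\tau_i=\|a_i\|_M,\qquad\sigma_i=\max(\tau_i,\Delta),\qquad r_i=c_-\sigma_i^\beta,\qquad\hat a_i=M^{1/2}a_i/\sigma_i$$
satisfy
$$\|\hat a_i\|\le1,\qquad\sum_ir_i\hat a_i\hat a_i^T=I,\qquad L\le H:=\sum_ir_i\le L+c_-N\Delta^\beta.\tag{7}$$

*Proof.* Let $g(r)=\int_0^r\max(r',\Delta^2)^{\beta/2-1}dr'$, and minimize $c_-\sum_ig(a_i^TMa_i)-\log\det M$ over $M\succ0$. The function $g$ is nonnegative and grows like $r^{\beta/2}$, and the $a_i$ span. The sublevel sets are therefore compact.

At a minimizer, $c_-\sum_i\sigma_i^{\beta-2}a_ia_i^T=M^{-1}$, which is the matrix identity in (7). Its trace gives $\sum_ir_i\|\hat a_i\|^2=L$. Each index has either $\|\hat a_i\|=1$ or $r_i=c_-\Delta^\beta$, which gives the bounds on $H$. ∎

**Lemma 3.4 (Support function).** Assume A1–A2 and the setting of Lemma 3.3. For every fixed $a$,
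$$\mathbb E\,h_{Z_\Delta}(a)^\beta\le C_\beta H^{\beta/2}\|a\|_M^\beta.\tag{8}$$
Suppose further that $\beta=1$, $\Delta=0$, and $\sum_{i\in S}r_i\hat a_i\hat a_i^T\succeq\alpha I$ for an index set $S$ and some $\alpha>0$. Then the polyhedron $Z^S$ defined by the measurements in $S$ alone satisfies
$$\mathbb E\,h_{Z^S}(a)\le4\alpha^{-2}\sqrt L\,\|a\|_M.\tag{9}$$

*Proof.* See Appendix A, which builds a Farkas certificate by visiting the constraints in order of increasing rescaled slack. ∎

*Proof of Theorem 3.1.* Zero regressors are almost surely inactive and can be discarded. Restricting to the span of the others can only decrease $L$, so Lemma 3.3 applies.

Let $h_i^\pm\in[0,\infty]$ be the supremum of $\pm a_i^Tu$ subject to the constraints (4) of all measurements other than $i$. It is independent of $\eta_i$, and
$$h_{Z_\Delta}(\pm a_i)=\min(s_i^\pm+\Delta,\ h_i^\pm).$$
If inequality $(i,\pm)$ is active at some level $\Delta'\le\Delta$, then $s_i^\pm\le h_i^\pm$.

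For a fixed $h\in[0,\infty]$, A2 gives
$$\mathbb E\min(s_i^\pm,h)^\beta\ge\int_0^{h^\beta}(1-c_+r)_+\,dr\ge\frac{\min(1,c_+h^\beta)}{2c_+}\ge\frac{\mathbb P(s_i^\pm\le h)}{2c_+}.$$
Conditioning on $h_i^\pm$ and summing yields
$$\mathbb E\max_{\Delta'\le\Delta}m(\Delta')\le2c_+\sum_{i,\pm}\mathbb E\,h_{Z_\Delta}(\pm a_i)^\beta.\tag{10}$$
By (8), the right side is at most $C_\beta c_+H^{\beta/2}\sum_i\tau_i^\beta\le C_\beta\kappa H^{1+\beta/2}$. This proves (5). When $\beta=1$ and $\Delta=0$, we have $\sum_i\tau_i=L/c_-$. Then (9) with $\alpha=1$ bounds (10) by $16\kappa L^{3/2}$. ∎

**Remark 1.** An inactive inequality stays inactive when data are added. A recursive estimator that discards inactive inequalities by LP therefore keeps the exact set. For $\beta=1$, it retains at most $16\kappa L^{3/2}$ inequalities in expectation at each step.

**Remark 2.** Inequality (10) is a finite-sample analogue of the Efron-type identity for Poisson cells [17, Eq. (23)].

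### 3.2 Lower Bound

**Lemma 3.5.** There is a constant $A_\beta\ge1$ with the following property. Form $Z_0$ from at most $N$ measurements with independent noise satisfying A2. Let the regressors and a further vector $a$ be uniform on the unit sphere, independent of each other and of the noise. Put $\rho=(L/(A_\beta c_+N))^{1/\beta}$. Then
$$\mathbb P\Big(h_{Z_0\cap[-\rho,\rho]^L}(a)>\rho\sqrt L/70\Big)\ge\tfrac14.$$

*Proof.* See Appendix B. ∎

**Theorem 3.6.** For $N\ge L^{1+\beta/2}$ measurements distributed as in Lemma 3.5, the expected number of facets of $W$ is at least $L^{1+\beta/2}/(C_\beta\kappa)$.

*Proof.* Let $r=\rho\sqrt L/70$, which is at most 1. Lemma 3.5 with $a=a_i$ gives $\mathbb P(h_i^+>r)\ge1/4$. Independently, $\mathbb P(s_i^+\le r)\ge c_-r^\beta$. When both events occur, deleting inequality $(i,+)$ enlarges $Z_0$. Such inequalities define distinct facets, because zero is almost surely interior to $Z_0$. Their expected number is at least
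$$Nc_-r^\beta/4=L^{1+\beta/2}/(4\cdot70^\beta A_\beta\kappa).\qquad∎$$

### 3.3 Unknown Noise Amplitude

The term involving $\Delta$ in (5) permits $\epsilon$ to be estimated when $\beta$ and $c_-$ are known. Following [7, 8], we inflate the minimax residual $\hat\epsilon=\min_w\max_i|y_i-a_i^Tw|$.

**Corollary 3.7.** Assume A1–A2. Let $\delta\in(0,1)$ and suppose that
$$s_0:=\left(\frac{2(L+\log(1/\delta))}{c_-N}\right)^{1/\beta}\le\frac14.$$
Put $\bar\epsilon=\hat\epsilon/(1-2s_0)$, and let $\bar m$ count the active inequalities of the consistency set with bound $\bar\epsilon$. Then $\bar\epsilon\ge\epsilon$ with probability at least $1-\delta$, and
$$\mathbb E\big[\bar m\,\mathbf 1_{\bar\epsilon\ge\epsilon}\big]\le C_\beta\kappa\,(L+\log(1/\delta))^{1+\beta/2}.$$

*Proof.* Since $\hat\epsilon\le\epsilon$, we have $\bar\epsilon\le(1+4s_0)\epsilon$. The count follows from (5) with $\Delta=2s_0$.

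If $\bar\epsilon<\epsilon$, some $u$ satisfies $\pm a_i^Tu<s_i^\pm-s_0$ for all $i$. The events $s_i^+\le s_0$ and $s_i^-\le s_0$ are disjoint. Thin them independently, so that measurement $i$ receives each mark $\xi_i=\pm1$ with probability exactly $p=c_-s_0^\beta$. Then $\xi_ia_i^Tu<0$ for every marked $i$.

We now use Wendel's counting argument [18]. Given a marked set of size $J$, the signs are independent and fair, and $J$ hyperplanes create at most $\sum_{j\le L}\binom Jj$ regions. Averaging over the marked set gives
$$\mathbb P(\bar\epsilon<\epsilon)\le\mathbb P(\mathrm{Bin}(N,p)\le L)\le2^L(1-p/2)^N\le\delta.\qquad∎$$

## 4 Closed-Loop Data

Under feedback, the regressors depend on past noise and the leave-one-out argument is unavailable. This section allows such dependence, and it also allows general noise shapes. Consider $N$ vector samples $y_k=\Phi_kw^\star+\eta_k\in\mathbb R^n$ and the exact recursion
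$$W_k=\{w\in W_{k-1}:\ y_k-\Phi_kw\in\mathcal E\}.\tag{11}$$
The assumptions, with respect to a filtration $(\mathcal F_k)$, are:

- **B1** The set $\mathcal E=-\mathcal E$ is a convex body containing $\mathbb B$. The prior $W_0$ contains $w^\star$ and has diameter at most 1.
- **B2** The matrix $\Phi_k$ is $\mathcal F_{k-1}$-measurable and has operator norm at most $B$, where $B\ge1$.
- **B3** The noise $\eta_k\in\mathcal E$ is $\mathcal F_k$-measurable. Given $\mathcal F_{k-1}$, its density with respect to the uniform law on $\mathcal E$ lies in $[c_-,c_+]$, where $c_->0$.

The unit sizes in B1 can be arranged by scaling, which affects only $B$. As before, $\kappa=c_+/c_-$. Define the number of updates and the prediction widths by
$$U_N=\#\{k\le N:W_k\ne W_{k-1}\},\qquad\omega_k=\sup_{w\in W_{k-1}}\|\Phi_k(w-w^\star)\|_{\mathcal E}.$$

**Theorem 4.1.** Assume B1–B3. Let $\delta\in(0,1/4)$ and $D=L\log(nNB/\delta)$. With probability at least $1-4\delta$,
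$$U_N\le C\kappa D^{3/2}\log^2(D/\delta),\qquad\sum_{k=1}^N\min(1,\omega_k)\le Cc_-^{-1}D^{3/2}\log^2(D/\delta).$$

*Proof.* See Appendices C and D. ∎

Only the $U_N$ updating samples must be stored, and an SDP posed over $W_k$ changes only at those times. The constant does not depend on $\mathcal E$, so the theorem covers $L_1$, $L_2$ and $L_\infty$ noise bounds. If the coordinates of box noise are independent, they can be processed one at a time, and $\kappa$ is then the ratio for a single coordinate.

**Proposition 4.2.** There are data satisfying B1–B3 with $n=B=\kappa=1$ such that $\mathbb E\,U_N\ge C^{-1}L^{3/2}\log(N/(5L^{3/2}))$.

*Proof.* Take uniform noise on $[-1,1]$, independent regressors uniform on the unit sphere, and $W_0=w^\star+\frac12\mathbb B$. For $k\ge4L^{3/2}$, the cube in Lemma 3.5 with $N=k$ lies inside the prior, in the coordinates of (4). As in Theorem 3.6, sample $k$ then causes an update with probability at least $L^{3/2}/(280A_1k)$. Sum over $k$. ∎

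## 5 Conservatism of Peak Estimation

We return to (1)–(2) and intersect $W$ with a compact convex prior $W_0\ni w^\star$. Let $x^\star(t\mid x_0)$ be the true trajectory, and let $P^\star$ be the maximum of a cost $p$ along it for $t\in[0,T]$. Let $P_{\rm c}$ be the supremal peak from $x_0$ over constant parameters in $W\cap W_0$. Let $P_{\rm tv}$ be the same supremum over measurable time-varying parameters. Thus
$$P^\star\le P_{\rm c}\le P_{\rm tv}.$$
The programs of [1] approximate $P_{\rm tv}$. Every bound that is valid for all consistent constant parameters is at least $P_{\rm c}$. We add the assumptions:

- **C1** The maps $f_0,F$ are continuous, and all trajectories under consideration stay in $X$. On $[0,T]\times X\times W_0$, the field $f$ is $\Lambda$-Lipschitz in $x$ and $\|F(t,x)(w-w^\star)\|\le G$. The cost $p$ is 1-Lipschitz.
- **C2** The sample locations are independent with law $\pi$, and independent of the noise. The initial state $x_0$ is independent of the data. For $t$ uniform on $[0,T]$, the law of $(t,x^\star(t\mid x_0))$ is at most $\chi\pi$.

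**Theorem 5.1.** Assume C1–C2 and independent noise satisfying A2 with $\beta=1$. Then
$$\mathbb E[P_{\rm tv}-P^\star]\le\chi Te^{\Lambda T}\,\frac{64\epsilon L^{3/2}/c_-+2GL}{N_s+1}.\tag{12}$$
For every $L$ there is an instance with $n=L+1$, uniform noise, $\chi=1$ and $\Lambda=G=2\epsilon$ such that
$$\mathbb E[P_{\rm c}-P^\star]\ge\frac{\epsilon TL^{3/2}}{CN_s}\qquad\text{whenever }N_s\ge L^{3/2}.\tag{13}$$

*Proof.* Let $\omega(t,x)=\sup_{w\in W\cap W_0}\|F(t,x)(w-w^\star)\|$. Grönwall's inequality gives
$$P_{\rm tv}-P^\star\le e^{\Lambda T}\int_0^T\omega(t,x^\star(t\mid x_0))\,dt.$$
By C2, it suffices to bound the expectation of $\omega$ at a new location drawn from $\pi$.

Fix all $N_s+1$ locations, and apply Lemma 3.3 with $\Delta=0$ to their nonzero regressors within their span. Let $\bar r_k$ be the sum of the weights $r_i$ belonging to location $k$, so that $\sum_k\bar r_k\le L$. Suppose location $k$ is the new one.

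- If $\bar r_k\le1/2$, the other measurements satisfy (9) with $\alpha=1/2$. Summing over both signs of the rows at location $k$ gives $\mathbb E\,\omega\le2\epsilon\cdot2\cdot16\sqrt L\,\bar r_k/c_-$.
- If $\bar r_k>1/2$, then $\omega\le G\le2G\bar r_k$.

Averaging over permutations of the locations proves (12).

For (13), take the state $(x_1,z)\in\mathbb R\times\mathbb R^L$ with $\dot x_1=w^Tz$, $\dot z=0$ and $p=x_1$. Let $w^\star=0$ and $W_0=2\epsilon\mathbb B$. Draw initial states and sample locations with $x_1=0$, with $z$ uniform on the unit sphere, and with uniform sample times. Then $P^\star=0$ and $P_{\rm c}=2\epsilon T\,h_{Z_0\cap\mathbb B}(z)$. The cube in Lemma 3.5 with $N=N_s$ lies in $\mathbb B$, and (13) follows. ∎

**Remark 3.** At fixed values of the other constants, allowing $w$ to vary in time does not worsen the worst-case order in $L$ and $N_s$. It can still be conservative on a particular system. The error from truncating the SOS degree is additional to (12).

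## 6 Examples

### 6.1 Noise Distributions

A density bounded above and below on $[-\epsilon,\epsilon]$, such as a truncated Gaussian, has $\beta=1$. Its worst-case expected facet count is of order $L^{3/2}$. The symmetric triangular density has $\beta=2$ and $\kappa=2$, so its count is of order $L^2$.

Some assumption on the noise is necessary. If every $\eta_i=0$ and the regressors are pairwise nonparallel unit vectors in $\mathbb R^2$, then all $2N$ inequalities define facets.

### 6.2 Twist System

With one coefficient matrix unknown, the Twist system of [1] has three separate blocks of three parameters. Under independent uniform noise and fixed sample locations, (6) bounds the expected number of multipliers by $3\cdot16\cdot3^{3/2}<250$ for any number of samples. The count reported in [1] for 100 samples is 30. The constant 16 has not been optimized.

## 7 Conclusion

Under independent noise with boundary exponent $\beta$ and fixed regressors, the exact consistency set has a worst-case expected facet count of order $L^{1+\beta/2}$, however many data are collected. The expected size of the robust counterpart (3) at a fixed degree is bounded accordingly. Under B1–B3, the exponent $3/2$ persists for closed-loop data and arbitrary symmetric convex noise sets, up to logarithms.

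A logarithmic gap remains between Theorem 4.1 and Proposition 4.2. Other open questions are whether Theorem 3.1 extends to general noise bodies without logarithms, and which exponent holds when the noise body is not symmetric.

## Appendix A. Upper Bound on the Support Function

This appendix proves Lemma 3.4. The certificate is produced by a one-sided form of the randomized Kaczmarz iteration [19]. Building a dual certificate from fresh randomness is also the idea of the golfing scheme [20].

We treat (8) and (9) together. For (8), take $S=1..N$ and $\alpha=1$. Normalize $\|a\|_M=1$, and put $z_0=M^{1/2}a$ and $\hat u=M^{-1/2}u$. Then $\|z_0\|=1$ and $a^Tu=z_0^T\hat u$.

### A.1 Poisson Comparison

By Lemma 3.2, applied to the slacks $s_i^\pm+\Delta$, we may assume that all slacks are independent. A2 implies
$$\mathbb P\big((s_i^\pm/\sigma_i)^\beta>\theta\big)\le e^{-r_i\theta}\qquad\forall\theta\ge0.$$
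We can therefore attach independent Poisson processes of rate $r_i$ to the pairs $(i,\pm)$, $i\in S$, such that the first arrival of each is at least $(s_i^\pm/\sigma_i)^\beta$.

Merge these processes into arrival times $\theta_1<\theta_2<\cdots$ with marks $g_k\in\{\pm\hat a_i\}$. Every feasible point satisfies
$$g_k^T\hat u\le\theta_k^{1/\beta}+\mathbf 1_{\Delta>0}\qquad\forall k\ge1.\tag{14}$$

### A.2 Construction of the Certificate

Define
$$\lambda_k=(g_k^Tz_{k-1})_+,\qquad z_k=z_{k-1}-\lambda_kg_k.$$
Since $\|g_k\|\le1$,
$$\|z_k\|^2\le\|z_{k-1}\|^2-\lambda_k^2.\tag{15}$$
Let $z(\theta)$ be the residual after all arrivals up to time $\theta$. Both signs of $\hat a_i$ arrive at rate $r_i$, so
$$\frac d{d\theta}\mathbb E\|z(\theta)\|^2\le-\mathbb E\sum_{i\in S}r_i(\hat a_i^Tz(\theta))^2\le-\alpha\,\mathbb E\|z(\theta)\|^2.$$
Hence $\mathbb E\|z(\theta)\|^2\le e^{-\alpha\theta}$. The norm is nonincreasing, so $z_k\to0$ almost surely. Thus $z_0=\sum_k\lambda_kg_k$, and (14) bounds the support function $h$ by
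$$h\le\sum_k\lambda_k\big(\theta_k^{1/\beta}+\mathbf 1_{\Delta>0}\big).\tag{16}$$

### A.3 Cost of the Certificate

Suppose $\beta=1$ and $\Delta=0$. Then $H=L$, and Cauchy–Schwarz with (7) gives $\sum_{i\in S}r_i|\hat a_i^Tz|\le\sqrt L\,\|z\|$. The compensation formula for Poisson processes yields
$$\mathbb E\,h\le\int_0^\infty\theta\;\mathbb E\sum_{i\in S}r_i|\hat a_i^Tz(\theta)|\,d\theta\le\sqrt L\int_0^\infty\theta e^{-\alpha\theta/2}d\theta=4\alpha^{-2}\sqrt L.$$
This proves (9).

For (8), let $n_j$ count the arrivals in $(j,j+1]$. It is Poisson with mean $2H\ge2$ and is independent of $z(j)$. By (15) and Cauchy–Schwarz, the coefficients $\lambda_k$ in this interval sum to at most $\sqrt{n_j}\,\|z(j)\|$.

Put $q=\max(2,\beta)$. Then $\mathbb E\,n_j^{q/2}\le C_\beta H^{q/2}$. Also $\mathbb E\|z(j)\|^q\le e^{-j}$, because $\|z(j)\|\le1$. Minkowski's inequality in (16) gives
$$(\mathbb E\,h^q)^{1/q}\le C_\beta\sqrt H\sum_{j\ge0}\big((j+1)^{1/\beta}+1\big)e^{-j/q}\le C_\beta\sqrt H.$$
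Since $\beta\le q$, this proves (8). ∎

## Appendix B. Lower Bound on the Support Function

This appendix proves Lemma 3.5. Put $s_i=\min(s_i^+,s_i^-)$, which is almost surely positive, and consider the symmetric convex body
$$S=\{u\in[-\rho,\rho]^L:\ |a_i^Tu|\le s_i\ \forall i\}\subseteq Z_0\cap[-\rho,\rho]^L.$$
Let $\Psi(r)$ be the standard Gaussian measure of $[-r,r]$, and set
$$A_\beta=\max\Big(1,\ 2\int_0^\infty r^\beta\frac{\Psi'(r)}{\Psi(r)}\,dr\Big).$$
The integral is finite, since $\Psi'/\Psi$ behaves like $1/r$ at zero and has a Gaussian tail. By A2,
$$\mathbb E[-\log\Psi(s_i/\rho)]=\int_0^\infty\frac{\Psi'(r)}{\Psi(r)}\,\mathbb P(s_i\le\rho r)\,dr\le A_\beta c_+\rho^\beta=\frac LN.$$
Markov's inequality shows that $\prod_i\Psi(s_i/\rho)\ge e^{-2L}$ with probability at least $1/2$.

On this event, Šidák's inequality and $\Psi(1)>1/e$ show that $S$ has measure at least $e^{-3L}$ under $\mathcal N(0,\rho^2I)$. Consequently $\operatorname{vol}(S)\ge(2\pi\rho^2)^{L/2}e^{-3L}$.

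If a unit vector $a$ has $h_S(a)\le r$, then the segment $[0,a]$ lies in $rS^\circ$. The Blaschke–Santaló inequality and $\operatorname{vol}(\mathbb B)\le(2\pi e/L)^{L/2}$ give
$$\mathbb P(h_S(a)\le r\mid S)\le\frac{r^L\operatorname{vol}(S^\circ)}{\operatorname{vol}(\mathbb B)}\le\frac{r^L\operatorname{vol}(\mathbb B)}{\operatorname{vol}(S)}\le\Big(\frac{e^{7/2}\,r}{\rho\sqrt L}\Big)^L.$$
This is at most $1/2$ for $r=\rho\sqrt L/70$. ∎

## Appendix C. Adaptive Halfspaces with Random Signs

The next lemma shows that adaptively chosen halfspaces with random orientations confine every feasible point to an ellipsoid. Its proof combines a second-order perceptron potential [21] with a union bound over lists of corrections, as in [22].

**Lemma C.1.** Let $(\mathcal G_k)$ be a filtration. Let $b_k\in\mathbb R^L$ be $\mathcal G_{k-1}$-measurable, and let $\xi_k$ be a $\mathcal G_k$-measurable sign that is fair given $\mathcal G_{k-1}$. Fix an integer $J\ge2$ and $\delta\in(0,1)$. Let
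$$\ell=\log_2(8J^2/\delta),\qquad K\ge36\ell^2,\qquad R^2=2+18J/K.$$
Put $\Sigma_0=I$ and $\Sigma_k=\Sigma_{k-1}+b_kb_k^T/K$, and assume $b_k^T\Sigma_{k-1}^{-1}b_k\le1$.

With probability at least $1-\delta$, the following holds for every $u$ and every $k$ such that at most $J$ of $b_1,\dots,b_k$ are nonzero:
$$\|u\|\le1\ \text{ and }\ \xi_ib_i^Tu\le1\ \ \forall i\le k\quad\Longrightarrow\quad\|u\|_{\Sigma_k}\le R.$$

*Proof.* Consider the scales $\gamma\in\{1,2,4,\dots\}$ with $3\gamma<R$. Since $R\le J$, there are at most $\log_2J\le\min(J,\ell/2)$ of them.

*A countable family of predictors.* A list of length $q$ consists of $q$ pairs from $(1..J)\times\{\pm1\}$. The pair $(j,\pm1)$ refers to the $j$-th nonzero vector of the sequence $(b_i)$, taken with that sign. Given a list and a scale, let $g_i$ be $\gamma$ times the sum of the listed vectors that have appeared by time $i$. The prediction $\hat v_i=b_i^T\Sigma_{i-1}^{-1}g_i$ is $\mathcal G_{i-1}$-measurable.

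Call time $i$ *confident* if $|\hat v_i|>2\gamma$, and *correct* if $\xi_i\hat v_i<0$. The running product of $2\cdot\mathbf 1_{\rm correct}$ over confident times is a nonnegative martingale of mean one. By Ville's inequality, it reaches $2^{m_q}$ with probability at most $2^{-m_q}$, where
$$m_q=q\log_2(4J)+\log_2(2J/\delta).$$
There are $(2J)^q$ lists of length $q$. Summing over $q\ge0$ and over the scales gives total probability at most $\delta$. Assume from now on that none of these martingales reaches its threshold.

*Every point has a short list.* We argue by induction on $k$, the case $k=0$ being clear. Let $u$ satisfy the premises at time $k$, so that $\|u\|_{\Sigma_{k-1}}\le R$. Put $v_i=b_i^Tu$. Then $|v_i|\le R$ for $i\le k$.

Fix a scale and start with $g=0$. At time $i$, while the error $v_i-b_i^T\Sigma_{i-1}^{-1}g$ exceeds $\gamma$ in absolute value, add $\pm\gamma b_i$ to $g$, using the sign of the error. With $\Sigma=\Sigma_{i-1}$, each correction decreases
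$$\|u-\Sigma^{-1}g\|_\Sigma^2=\|u\|_\Sigma^2-2g^Tu+\|g\|_{\Sigma^{-1}}^2$$
by at least $2\gamma^2-\gamma^2b_i^T\Sigma^{-1}b_i\ge\gamma^2$. When $\Sigma$ increases, the last term does not increase. The number $q$ of corrections through time $k$ therefore satisfies $q\gamma^2\le\|u\|_{\Sigma_{k-1}}^2\le R^2$. These corrections form a list with $|\hat v_i-v_i|\le\gamma$ for all $i\le k$.

*Large values are rare.* At a confident time for this list, $v_i$ has the sign of $\hat v_i$ and $|v_i|>\gamma\ge1$. The constraint $\xi_iv_i\le1$ then forces the time to be correct. Every time with $|v_i|>3\gamma$ is confident, so
$$\#\{i\le k:|v_i|>3\gamma\}\le m_q\le\ell R^2/\gamma^2.$$
Split the nonzero $|v_i|$ into $(0,3]$ and the intervals $(3\gamma,6\gamma]$. This gives $\sum_{i\le k}v_i^2\le9J+18\ell^2R^2$. Hence
$$\|u\|_{\Sigma_k}^2\le1+9J/K+18\ell^2R^2/K\le R^2.\qquad∎$$

## Appendix D. Counting Closed-Loop Updates

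This appendix proves Theorem 4.1. We mark certain samples whose noise is near the boundary of $\mathcal E$. The marking is used only in the analysis, and it resembles online row sampling [23].

Set
$$K=C_1\log^2(D/\delta),\qquad J=\lceil12KD\rceil,\qquad\mu=\frac{\delta}{2nN}.$$
We have $\log(8J^2/\delta)\le C(\log C_1+\log(D/\delta))$. A sufficiently large absolute constant $C_1$ therefore ensures $K\ge36\ell^2$ in Lemma C.1. The radius in that lemma satisfies $1\le R\le C\sqrt D$.

### D.1 Distance to the Noise Boundary

Start from $\Sigma_0=I$. Given $\Sigma_{k-1}$, put $\Gamma_k=\Phi_k\Sigma_{k-1}^{-1}\Phi_k^T+\mu^2I$. For $\eta\in\mathcal E$, define
$$d_k(\eta)=\max\{r:\eta+r\Gamma_k^{1/2}\mathbb B\subseteq\mathcal E\}=\min_{\nu^T\Gamma_k\nu=1}\big(h_{\mathcal E}(\nu)-\nu^T\eta\big).\tag{17}$$
Let $\varphi_k(r)$ be the uniform probability of $\{d_k\le r\}$ in $\mathcal E$.

After a linear change of coordinates, $d_k$ is the Euclidean distance to the boundary. By the coarea formula, $\varphi_k'(r)$ is proportional to the surface area of the convex set $\{d_k\ge r\}$. These sets decrease with $r$, and so do their surface areas. Thus $\varphi_k$ is concave, and
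$$\varphi_k(R)\le R\,\varphi_k(1).\tag{18}$$

### D.2 Marked Samples

Using auxiliary randomness, accept sample $k$ with probability $c_-$ divided by the conditional density at $\eta_k$. Given the past, acceptance has probability $c_-$, and an accepted noise is uniform on $\mathcal E$.

Write an accepted noise as $\eta_k=\xi_k\bar\eta_k$, where the first nonzero coordinate of $\bar\eta_k$ is positive. By symmetry, $\xi_k$ is fair given the past, acceptance, and $\bar\eta_k$. For a rejected sample, let $\xi_k$ be an independent fair sign.

Mark the sample if it is accepted and $d_k(\bar\eta_k)\le1$. This has conditional probability $p_k=c_-\varphi_k(1)$. For a marked sample, choose measurably a minimizer $\nu_k$ in (17) at $\bar\eta_k$, and put $b_k=-\Phi_k^T\nu_k$. Otherwise put $b_k=0$. Update $\Sigma_k=\Sigma_{k-1}+b_kb_k^T/K$.

For a marked sample,
$$b_k^T\Sigma_{k-1}^{-1}b_k=1-\mu^2\|\nu_k\|^2\le1,\qquad\|b_k\|\le B/\mu.\tag{19}$$
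If $w\in W_k$ and $u=w-w^\star$, then $\eta_k-\Phi_ku\in\mathcal E$. Testing this inclusion against $\xi_k\nu_k$ gives $\xi_kb_k^Tu\le d_k(\bar\eta_k)\le1$. Lemma C.1 applies with the filtration that reveals acceptance and $\bar\eta_k$ before $\xi_k$.

### D.3 Number of Marks

Suppose the first quantity in (19) is below $1/2$. Then $\|\nu_k\|>1/(\sqrt2\mu)$, so $\eta_k$ is within Euclidean distance $\sqrt2\mu$ of the boundary. Since $(1-r)\mathcal E+r\mathbb B\subseteq\mathcal E$, the uniform probability of being within distance $r$ is at most $1-(1-r)^n\le nr$. With probability at least $1-\delta$, no marked sample up to time $N$ is of this kind.

On that event, each mark increases $\log\det\Sigma$ by at least $\log(1+1/(2K))\ge1/(3K)$. By (19),
$$\log\det\Sigma_N\le L\log(1+NB^2/\mu^2)\le4D.$$
There are therefore at most $J$ marks. Outside a further event of probability $\delta$, Lemma C.1 gives $\|w-w^\star\|_{\Sigma_{k-1}}\le R$ for all $w\in W_{k-1}$ and $k\le N$. It follows that
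$$\Phi_k(W_{k-1}-w^\star)\subseteq R\,\Gamma_k^{1/2}\mathbb B\qquad\forall k\le N.\tag{20}$$

### D.4 Updates and Widths

Let $I_k$ be adapted indicators with conditional means $\pi_k$. The processes $\exp\sum_k((1-e^{-1})\pi_k-I_k)$ and $\exp\sum_k(I_k-(e-1)\pi_k)$ are supermartingales. Hence each of the inequalities
$$\sum_{k\le N}\pi_k\le2\sum_{k\le N}I_k+2\log(1/\delta),\qquad\sum_{k\le N}I_k\le2\sum_{k\le N}\pi_k+\log(1/\delta)$$
holds with probability at least $1-\delta$. The first, applied to the marks, gives $\sum_kp_k\le2J+2\log(1/\delta)\le CKD$.

By (20), an update requires $d_k(\eta_k)\le R$. By (18), this event has conditional probability at most $c_+\varphi_k(R)\le\kappa Rp_k$. The second inequality then gives $U_N\le C\kappa KD^{3/2}$.

Finally, let $v=\Phi_k(w-w^\star)\ne0$ with $w\in W_{k-1}$. Every chord of $\mathcal E$ parallel to $v$ has length at most $2\|v\|/\|v\|_{\mathcal E}$. A uniform $\eta$ therefore satisfies $\eta-v\notin\mathcal E$ with probability at least $\min(1,\|v\|_{\mathcal E}/2)$. By (20), every such $\eta$ has $d_k(\eta)\le R$. Thus
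$$\min(1,\omega_k)\le2\varphi_k(R)\le2Rp_k/c_-.$$
Summing over $k$ proves the width bound. The four exceptional events have total probability at most $4\delta$. ∎
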